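# THE COST OF HILBERT NORMS IN THE CONVERGENCE THEOREM FOR NEWTON-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The numerical hypothesis of the Rheinboldt–Dennis–Yamamoto theorem on the iteration $x_{n+1}=x_n-A(x_n)^{-1}F(x_n)$ can be written as $\theta\le1$, where $\theta$ depends on the norm. We compare the infimum of $\theta$ over equivalent Hilbert norms with its infimum over all equivalent norms. If $F$ is quadratic and $A$ is affine on a whole Hilbert space, the ratio is at most $\sqrt{1+2\sqrt2}$, whatever the dimension. It is then at most $\sqrt3$ for constant $A$ and at most $\sqrt2$ for the Newton method. These constants are best possible. For analytic equations, the sharp ratio for Smale's $\alpha$ is $1+\sqrt2$. If $F'$ is only Lipschitz continuous, the worst ratio for $\theta$ in dimension $N$ is $\sqrt N$ for general $A$ and is asymptotic to $(4N)^{1/4}$ for the Newton method.

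AMS Subject Classifications: 65J15, 65H10, 46B03

Key Words: Newton-like methods, Kantorovich type assumptions, equivalent norms, quadratic equations, best constants

## SIGNIFICANCE AND EXPLANATION

A Kantorovich type test may fail in one norm and succeed in another. Even for quadratic systems, no algorithm can decide whether a successful norm exists. For these systems, however, little is lost by searching only among Euclidean norms, and we find the worst loss exactly. For example, if $K\eta<1/4$ holds for the Newton method in some unknown norm, then an explicit matrix iteration produces a Euclidean norm in which the Kantorovich condition $K\eta\le1/2$ holds. No number larger than $1/4$ guarantees that such a Euclidean norm exists.

## 1. Introduction

Let $F$ be a Fréchet differentiable map from an open convex subset $D_0$ of a real Banach space $X$ into a Banach space $Y$. We study the solution of

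$$F(x)=0 \tag{1.1}$$

by the Newton-like method

$$x_{n+1}=x_n-A(x_n)^{-1}F(x_n),\qquad n\ge0, \tag{1.2}$$

in which the bounded linear operator $A(x)$ takes the place of $F'(x)$. Semilocal convergence theorems for (1.2) were proved by Rheinboldt [12] and Dennis [7]. Yamamoto [18] unified them and arranged their error bounds in a single chain. Later work, such as Chen and Yamamoto [6] and Argyros and George [2], refines the majorants and the sets on which the constants are measured. In these results the norm of $X$ is given in advance.

Yamamoto's assumptions are affine invariant in the sense of Deuflhard and Heindl [8], so the norm of $Y$ plays no role. They do depend on the norm of $X$, although the iterates do not. The inequality to be checked is $\theta\le1$, with $\theta$ defined in (2.4), and a norm which reduces one of its terms may enlarge the others. This leads to our question. *If the norm may be chosen freely, how much stronger is the theorem for Banach spaces than its special case for Hilbert spaces?* We have not found this question in the literature.

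Its linear counterparts are well known. Rota [14] showed that Hilbert norms lose nothing for a single operator on a Hilbert space. For a set of matrices, the infimum over all norms is the joint spectral radius of Rota and Strang [15]. Euclidean norms then lose at most a factor $\sqrt N$ in dimension $N$ (Ando and Shih [1]), and at most a factor $\sqrt p$ for $p$ matrices (Blondel and Nesterov [4]). For a bilinear map with a starting vector, Rote [16] bounded the growth of products by invariant polytopes, and Rosenfeld [13] proved that comparing the growth rate with 1 is undecidable. For our problem, John's theorem [9] gives a factor $\sqrt N$, and nothing in infinite dimensions.

In §2 we recall the convergence theorem and formulate the problem. In §3 we give a principle for passing to a Hilbert norm for any countable family of multilinear maps, together with its converse. In §4 we use it to find the exact loss, which is independent of the dimension, for quadratic $F$ and affine $A$. Other equations are treated in §5.

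## 2. The Convergence Theorem and the Choice of Norm

Assume that $A_0=A(x_0)$ is invertible and that $s=x_1-x_0=-A_0^{-1}F(x_0)\ne0$. Put $\eta=\|s\|$. Let $K>0$ and $L,\ell,M,m\ge0$ be such that, for $x,y\in D_0$,

$$\|A_0^{-1}(F'(x)-F'(y))\|\le K\|x-y\|, \tag{2.1}$$

$$\|A_0^{-1}(A(x)-A_0)\|\le L\|x-x_0\|+\ell, \tag{2.2}$$

$$\|A_0^{-1}(F'(x)-A(x))\|\le M\|x-x_0\|+m. \tag{2.3}$$

With $\sigma=\max(1,(L+M)/K)$, define

$$\theta=\ell+m+\sqrt{2\sigma K\eta}. \tag{2.4}$$

The conditions $\ell+m<1$ and $\sigma K\eta/(1-\ell-m)^2\le1/2$ of [18] are together equivalent to $\theta\le1$. For the Newton method, $\theta=\sqrt{2K\eta}$. We need the following part of [18, Theorem 4.1].

**Theorem 2.1** (Yamamoto). *Let $\theta\le1$, let $t^*$ be the least zero of $f(t)=\frac12\sigma Kt^2-(1-\ell-m)t+\eta$, and put*

$$t_0=0,\qquad t_{n+1}=t_n+f(t_n)/(1-\ell-Lt_n).$$

*Suppose that $D_0$ contains the closed ball with center $x_1$ and radius $t^*-\eta$. Then (1.2) is well defined and converges to a solution $x^*$ of (1.1), and $\|x^*-x_n\|\le t^*-t_n\to0$.*

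Keep $F$, $A$, $D_0$ and $x_0$ fixed. Let $\theta_B$ be the infimum of $\theta$ over all equivalent norms on $X$ and all constants satisfying (2.1)–(2.3) in the chosen norm. Let $\theta_H$ be the same infimum over equivalent *Hilbert norms*, that is, norms given by an inner product. Clearly $\theta_B\le\theta_H$. These numbers concern only the inequality $\theta\le1$. The condition on the ball is automatic if $D_0=X$ and must otherwise be checked separately.

For a $k$-linear map $B$, we write $\|B\|=\sup\{\|B(u_1,\dots,u_k)\|:\|u_j\|\le1\}$. Multiplying the norm by a constant does not change $\ell,m,K\eta,L\eta$ or $M\eta$, so we may always arrange that $\eta=1$.

We call the problem *quadratic* if $D_0=X$, $F''$ is constant, and $A$ is continuous and affine in $x$. In this case put

$$E=I-A_0^{-1}F'(x_0),\qquad B_1(u,v)=A_0^{-1}(A(x_0+u)-A_0)v,\qquad B_2=A_0^{-1}F''-B_1 .$$

Thus $B_1=0$ when $A$ is constant, and $B_2=0$ when $A-F'$ is constant.

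**Lemma 2.2.** *For a quadratic problem and a fixed norm, (2.2) and (2.3) imply $m\ge\|E\|$, $L\ge\|B_1\|$ and $M\ge\|B_2\|$. The infimum of $\theta$ over the admissible constants is*

$$\|E\|+\sqrt{2(\|B_1\|+\|B_2\|)\|s\|}. \tag{2.5}$$

**Proof.** At $x=x_0+u$, the operators in (2.2) and (2.3) are $B_1(u,\cdot)$ and $B_2(u,\cdot)-E$. Taking $u=0$, and then letting $u$ tend to infinity along rays, gives the three inequalities. Conversely, the constants $m=\|E\|$, $\ell=0$, $L=\|B_1\|$, $M=\|B_2\|$ and any positive $K\ge L+M$ are admissible. Q.E.D.

The search for a suitable norm cannot be carried out exactly in general. The following argument adapts the reduction of Rosenfeld [13].

**Proposition 2.3.** *No algorithm decides, for a finite quadratic system with rational coefficients and $x_0=0$, whether the Newton method satisfies $K\eta\le1/2$ in some norm.*

**Proof.** By Blondel and Tsitsiklis [5], it is undecidable whether the products of two rational $d\times d$ matrices $R_1,R_2$ form a bounded set. On $\mathbb Re_1\oplus\mathbb Re_2\oplus\mathbb R^d$, define a symmetric bilinear map by $B(e_1,e_1)=e_2$ and $B(e_i,w)=R_iw$ for $w\in\mathbb R^d$. All remaining products of basis vectors are zero. Let $F(x)=x-e_1+\frac14B(x,x)$. The question is whether some norm has $\|e_1\|=1$ and $\|B\|\le1$.

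In such a norm $\|e_2\|\le1$, so $\|R_1\|,\|R_2\|\le1$ and the products are bounded. Conversely, suppose that the products $P$, including the identity, are bounded. Then the norm

$$\|\xi_1e_1+\xi_2e_2+w\|=|\xi_1|+|\xi_2|+\sup_P\|Pw\|_2$$

has the required properties. Q.E.D.

## 3. A Principle for Finding Hilbert Norms

In this section $B_1,B_2,\dots$ is an arbitrary finite or infinite sequence of maps, where $B_i:X^{k_i}\to X$ is $k_i$-linear and $k_i\ge1$. We assume

$$\|s\|\le1,\qquad \|B_i\|\le c_i\quad\text{for all }i. \tag{3.1}$$

Given numbers $c_i'>0$, we seek a Hilbert norm $|\cdot|$ such that

$$|s|\le1,\qquad |B_i|\le c_i'\quad\text{for all }i. \tag{3.2}$$

The problem is governed by the scalar function

$$\psi(t)=1+\sum_i a_i^2t^{k_i},\qquad a_i=c_i/c_i',$$

which may take the value $+\infty$. The construction below is a multilinear form of Rota's model [14].

**Theorem 3.1.** *Assume (3.1).*

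*(i) If $\psi(t)\le t$ for some $t>0$, there is a Hilbert space $H\subseteq X$ which contains $s$, is invariant under every $B_i$, and satisfies (3.2) and $\|u\|\le\sqrt t\,|u|$.*

*(ii) If $\psi(t)<t$ for some $t>0$ and $X$ has an equivalent Hilbert norm, then (3.2) holds in an equivalent Hilbert norm on the whole of $X$.*

**Proof.** Replacing $B_i$ by $B_i/c_i'$, we may assume that $c_i'=1$ and $\|B_i\|\le a_i$. The numbers $0,\psi(0),\psi(\psi(0)),\dots$ increase to a limit $\tau\le t$ with $\psi(\tau)=\tau$.

(i) Define sets of formal *terms* by $\mathcal T_0=\emptyset$ and

$$\mathcal T_{n+1}=\{o\}\cup\{[i;T_1,\dots,T_{k_i}]:\ i\text{ arbitrary},\ T_j\in\mathcal T_n\},$$

and let $\mathcal T$ be their union. Each term has a value in $X$, given by

$$v(o)=s,\qquad v([i;T_1,\dots,T_{k_i}])=B_i(v(T_1),\dots,v(T_{k_i})).$$

We have

$$\sum_{T\in\mathcal T_{n+1}}\|v(T)\|^2\le\psi\Big(\sum_{T\in\mathcal T_n}\|v(T)\|^2\Big),$$

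and hence $\sum_{T\in\mathcal T}\|v(T)\|^2\le\tau$. Therefore the series $J_0\xi=\sum_T\xi(T)v(T)$ converges absolutely for $\xi\in l^2(\mathcal T)$, and $\|J_0\|^2\le\tau$. Let $H$ be the range of $J_0$, with the quotient norm. It is a Hilbert space with $|s|\le1$ and $\|u\|\le\sqrt\tau\,|u|$.

Fix $i$ and write $k=k_i$. Given $\xi_1,\dots,\xi_k\in l^2(\mathcal T)$, put

$$\xi([i;T_1,\dots,T_k])=\xi_1(T_1)\cdots\xi_k(T_k), \tag{3.3}$$

and let $\xi$ vanish on all other terms. Then $|\xi|=|\xi_1|\cdots|\xi_k|$ and $J_0\xi=B_i(J_0\xi_1,\dots,J_0\xi_k)$. Thus $H$ is invariant and $|B_i|\le1$.

(ii) Now $\tau=\psi(\tau)\le\psi(t)<t$. By convexity,

$$q:=\sum_i k_ia_i^2\tau^{k_i-1}\le\frac{\psi(t)-\psi(\tau)}{t-\tau}<1 .$$

A *letter* $\lambda$ is an expression $[i;T_1,\dots,\square,\dots,T_{k_i}]$ with one blank place and terms in the other places. It defines the linear operator

$$P_\lambda u=B_i(v(T_1),\dots,u,\dots,v(T_{k_i})),$$

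and $\sum_\lambda\|P_\lambda\|^2\le q$. Let $\mathcal W$ be the set of finite words in these letters, including the empty word, and let $P_w$ be the product corresponding to $w$. Then $\sum_w\|P_w\|^2\le(1-q)^{-1}$.

Let $Z$ denote $X$ with a Hilbert norm satisfying $\|u\|\le|u|_0\le d\|u\|$. For $\varepsilon>0$, define

$$J_1\zeta=\varepsilon\sum_wP_w\zeta(w),\qquad \zeta\in l^2(\mathcal W;Z).$$

Then $\|J_1\|^2\le\delta:=\varepsilon^2/(1-q)$. Choose $\varepsilon$ so small that

$$\delta\le t-\tau,\qquad \frac{d^2t}{\varepsilon^2}\Big(\frac{\delta}{t-\tau}\Big)^2\le1. \tag{3.4}$$

The formula

$$|u|^2=\inf\{|\xi|^2+|\zeta|^2:\ u=J_0\xi+J_1\zeta\}$$

defines a quotient norm of a Hilbert space, with $|s|\le1$ and $\|u\|\le\sqrt{\tau+\delta}\,|u|$. Using the empty word, we also get $|u|\le(d/\varepsilon)\|u\|$. It is therefore an equivalent Hilbert norm on $X$.

Fix $i$, write $k=k_i$, and let $u_j=J_0\xi_j+J_1\zeta_j$ for $1\le j\le k$. Expand

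$$B_i(u_1,\dots,u_k)=\sum_{S\subseteq\{1,\dots,k\}}y_S,$$

where $y_S$ has the argument $J_1\zeta_j$ for $j\in S$ and $J_0\xi_j$ for $j\notin S$. Put $p_S=\prod_{j\in S}|\zeta_j|\prod_{j\notin S}|\xi_j|$. We represent the summands in three steps.

First, $y_\emptyset=J_0\xi$ with $\xi$ as in (3.3), and $|\xi|=p_\emptyset$.

Second, for a letter $\lambda=[i;T_1,\dots,\square,\dots,T_k]$ whose $j$-th place is blank, put

$$\zeta^{(j)}(\lambda w)=\Big(\prod_{\nu\ne j}\xi_\nu(T_\nu)\Big)\zeta_j(w),$$

and let $\zeta^{(j)}$ vanish on all other words. Then $y_{\{j\}}=J_1\zeta^{(j)}$ and $|\zeta^{(j)}|=p_{\{j\}}$.

Third, let $y=\sum_{|S|\ge2}y_S$. The Schwarz inequality, the bound $\delta\le t-\tau$ and the binomial theorem give

$$\|y\|^2\le a_i^2\Big(\sum_{|S|\ge2}\tau^{k-|S|}\delta^{|S|}\Big)\sum_{|S|\ge2}p_S^2\le a_i^2t^k\Big(\frac\delta{t-\tau}\Big)^2\sum_{|S|\ge2}p_S^2 .$$

Here $a_i^2t^k\le\psi(t)<t$. Let $\zeta^{(0)}$ equal $y/\varepsilon$ at the empty word and vanish elsewhere. Then $y=J_1\zeta^{(0)}$, and (3.4) gives $|\zeta^{(0)}|^2\le\sum_{|S|\ge2}p_S^2$.

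The supports of $\zeta^{(0)},\dots,\zeta^{(k)}$ are disjoint. Consequently

$$|B_i(u_1,\dots,u_k)|^2\le\sum_Sp_S^2=\prod_{j=1}^k(|\xi_j|^2+|\zeta_j|^2).$$

Taking the infimum over the representations of the $u_j$ gives $|B_i|\le1$. Q.E.D.

The condition on $\psi$ cannot be relaxed. To show this, we iterate the classical averaging over signs which distinguishes $l^1$ from $l^2$. In finite dimensions we add coordinates which turn $l^1$ norms into eigenvalues.

**Theorem 3.2.** *Let $k_i\ge1$ and $c_i\ge0$ be given, with $k_1=2$ and $c_1>0$. There are spaces $X_n$, $2\le n\le\infty$, each with a unit vector $s$ and symmetric maps $B_i$ satisfying (3.1), such that the following holds whenever the numbers $c_i'>0$ satisfy $\psi(t)>t$ for all $t>0$.*

*(i) The space $X_\infty$ is $l^1$. No continuously embedded Hilbert space $H\subseteq X_\infty$ contains $s$, is invariant under every $B_i$, and satisfies (3.2).*

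*(ii) For $n<\infty$, the space $X_n$ is finite-dimensional and only finitely many $B_i$ are nonzero. For all large $n$, no Hilbert norm on $X_n$ satisfies (3.2).*

**Proof.** We now use terms $\langle i;T_1,\dots,T_{k_i}\rangle$ in which the order of the $T_\nu$ is disregarded. Define increasing finite sets by $\mathcal U_1=\{o\}$ and

$$\mathcal U_{j+1}=\{o\}\cup\{\langle i;T_1,\dots,T_{k_i}\rangle:\ i\le j,\ T_\nu\in\mathcal U_j\},$$

and let $\mathcal U_\infty$ be their union. For finite $n$, let $\Omega_n$ be the set of functions $\omega:\mathcal U_n\to\{-1,1\}$, and put $\Omega_\infty=\emptyset$. Let $X_n$ be the $l^1$ space with basis $e_T$ $(T\in\mathcal U_n)$ and $e_\omega$ $(\omega\in\Omega_n)$. Put $s=e_o$ and

$$B_i(e_{T_1},\dots,e_{T_{k_i}})=c_i\,e_{\langle i;T_1,\dots,T_{k_i}\rangle}\quad\text{if this term belongs to }\mathcal U_n,$$

$$B_1(e_T,e_\omega)=B_1(e_\omega,e_T)=c_1\omega(T)e_\omega .$$

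All other values on basis vectors are zero. The norm of a multilinear map on $l^1$ is its supremum on basis vectors, so (3.1) holds.

Let $V_j=\operatorname{span}\{e_T:T\in\mathcal U_j\}$. For $u\in V_j$ and $i\le j<n$, we have

$$\|B_i(u,\dots,u)\|=c_i\|u\|^{k_i}. \tag{3.5}$$

Indeed, all contributions to one basis vector are equal, so no cancellation occurs.

Suppose that $H\subseteq X_n$ is an invariant Hilbert space which contains $s$ and satisfies (3.2). For finite $j\le n$, put

$$\varphi_j=\max\{\|u\|^2:\ u\in V_j\cap H,\ |u|\le1\},\qquad \psi_j(t)=1+\sum_{i\le j}a_i^2t^{k_i}.$$

Then $\varphi_1\ge1$. Let $j<n$, and let $u$ attain $\varphi_j$. The vectors

$$w_0=s,\qquad w_i=B_i(u,\dots,u)/c_i'\quad(i\le j)$$

lie in $V_{j+1}\cap H$, have disjoint supports, and satisfy $|w_i|\le1$. By (3.5), the numbers $\gamma_i=\|w_i\|$ satisfy $\sum\gamma_i^2=\psi_j(\varphi_j)$. By the parallelogram law, the signs in $w=\sum\pm\gamma_iw_i$ can be chosen so that $|w|^2\le\sum\gamma_i^2$. For every choice of signs, $\|w\|=\sum\gamma_i^2$. Hence

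$$\varphi_{j+1}\ge\psi_j(\varphi_j).$$

It follows that $\varphi_j\ge\tau_j$, where $\tau_1=1$ and $\tau_{j+1}=\psi_j(\tau_j)$. The sequence $\{\tau_j\}$ is nondecreasing and independent of $n$. It tends to infinity, since a finite limit $t$ would satisfy $\psi(t)\le t$. For $n=\infty$ this contradicts the continuity of the embedding, which proves (i).

Let $n<\infty$ and $H=X_n$. Given $u\in V_n$, choose $\omega$ to agree with the signs of its coefficients. Then $B_1(u,e_\omega)=c_1\|u\|e_\omega$, and so $c_1\|u\|\le c_1'|u|$. Therefore $\tau_n\le\varphi_n\le a_1^{-2}$, which is impossible for large $n$. Q.E.D.

## 4. A Renorming Theorem for (1.2)

We return to quadratic problems, with $E,B_1,B_2$ as in §2. Suppose that (2.2) and (2.3) hold in some equivalent norm. Put $b_1=L\eta$, $b_2=M\eta$ and

$$\Theta(m,b_1,b_2)=\Big\{m^{2/3}+4^{1/3}\big(b_1^{2/3}+b_2^{2/3}\big)^{1/2}\Big\}^{3/2}. \tag{4.1}$$

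**Theorem 4.1.** *For quadratic problems, the following statements hold.*

*(i) If $X$ has an equivalent Hilbert norm, then $\theta_H\le\Theta(m,b_1,b_2)$.*

*(ii) For all $m,b_1,b_2\ge0$, the supremum of $\theta_H$ over the finite-dimensional quadratic problems admitting these constants is equal to $\Theta(m,b_1,b_2)$.*

*(iii) Let $X$ be any Banach space and let $\theta'>\Theta$. There is a continuously embedded Hilbert space which contains $s$, is invariant under $E,B_1,B_2$, and in which (2.5) is at most $\theta'$. If $b_1+b_2>0$, there is a quadratic problem in $l^1$ admitting these constants for which no $\theta'<\Theta$ has this property.*

**Proof.** We apply §3 to the three maps $B_1,B_2,E$, with the norm scaled so that $\eta=1$. By Lemma 2.2, their norms are at most $b_1,b_2,m$. For positive target values $b_1',b_2',m'$, we have

$$\psi(t)=1+(m/m')^2t+a^2t^2,\qquad a^2=(b_1/b_1')^2+(b_2/b_2')^2 .$$

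Put

$$G=(m/m')^2+2a=\inf_{t>0}\psi(t)/t. \tag{4.2}$$

Thus Theorem 3.1 applies if $G<1$, while $\psi(t)>t$ for all $t>0$ if $G>1$.

Hölder's inequality and its equality case give, for $\alpha_1,\alpha_2\ge0$,

$$\inf\Big\{\frac{\alpha_1^2}{y_1^2}+\frac{\alpha_2^2}{y_2^2}:\ y_1,y_2>0,\ y_1+y_2=y\Big\}=\frac{(\alpha_1^{2/3}+\alpha_2^{2/3})^3}{y^2}.$$

Let $\beta=(b_1^{2/3}+b_2^{2/3})^{3/2}$ and $z=\sqrt{2(b_1'+b_2')}$. For fixed $z$, this formula shows that the infimum of $2a$ is $4\beta/z^2$. Applying it again to $m^2/m'^2+4\beta/z^2$, we obtain

$$\inf\Big\{G:\ m'+\sqrt{2(b_1'+b_2')}=\theta'\Big\}=(\Theta/\theta')^2. \tag{4.3}$$

(i) Let $\theta'>\Theta$. By (4.3), there are target values with $G<1$ and $m'+\sqrt{2(b_1'+b_2')}=\theta'$. Theorem 3.1 (ii) and Lemma 2.2 give $\theta_H\le\theta'$.

(ii) If $b_1=b_2=0$, take the scalar problem $F(x)=(1-m)x-1$, $A=1$, $x_0=0$. Otherwise apply Theorem 3.2 to two bilinear maps and one linear map with bounds $b_1,b_2,m$, listing first a bilinear map with a positive bound. On $X_n$, put

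$$x_0=0,\qquad F(x)=x-s-Ex+\tfrac12(B_1+B_2)(x,x),\qquad A(x)=I+B_1(x,\cdot). \tag{4.4}$$

Since $B_1$ and $B_2$ are symmetric, this is a quadratic problem whose associated maps are $E,B_1,B_2$. It admits the given constants.

Suppose that $\theta_H<\theta'<\Theta$ for every finite $n$. Choose on each $X_n$ a Hilbert norm with $|s|=1$ and $|E|+\sqrt{2(|B_1|+|B_2|)}<\theta'$. Along a subsequence, the three norms $|E|,|B_1|,|B_2|$ converge. Enlarging their limits slightly, we obtain positive numbers $m',b_1',b_2'$ which bound them for infinitely many $n$ and satisfy $m'+\sqrt{2(b_1'+b_2')}<\Theta$. Then $G>1$ by (4.3), contrary to Theorem 3.2 (ii).

(iii) The first assertion follows from (4.3) and Theorem 3.1 (i). For the second, take (4.4) on $X_\infty$. A Hilbert space in which (2.5) is less than $\Theta$ would, after scaling and a slight enlargement of the three norms, give target values with $G>1$. This contradicts Theorem 3.2 (i). Q.E.D.

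Put $r=1$ if $A$ or $A-F'$ is constant, and $r=2$ otherwise. For quadratic problems, the answer to the question of §1 is as follows.

**Corollary 4.1.1.** *For a quadratic problem on a Hilbert space,*

$$\theta_B\le\theta_H\le\sqrt{1+2\sqrt r}\;\theta_B. \tag{4.5}$$

*If in addition $A(x_0)=F'(x_0)$, then*

$$\theta_H\le\sqrt{2\sqrt r}\;\theta_B. \tag{4.6}$$

*All four constants are best possible, already among finite-dimensional problems. In particular, for the Newton method and the modified Newton method, restriction to Hilbert norms increases the infimum of $K\eta$ by a factor of at most 2, and 2 is best possible.*

**Proof.** In an arbitrary equivalent norm, take $m=\|E\|$ and $b_i=\|B_i\|\eta$, and put $z=\sqrt{2(b_1+b_2)}$. At most $r$ of the $b_i$ are nonzero, so $\beta\le\sqrt r\,(b_1+b_2)$. By Hölder's inequality,

$$\Theta^{2/3}\le m^{2/3}+(2\sqrt r)^{1/3}z^{2/3}\le(1+2\sqrt r)^{1/3}(m+z)^{2/3}. \tag{4.7}$$

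Taking the infimum over norms proves (4.5). The first inequality with $m=0$ proves (4.6).

The first inequality in (4.7) is an equality when exactly $r$ of the $b_i$ are nonzero and these are equal. The second is an equality when $z=2\sqrt r\,m$. The problems of Theorem 4.1 (ii) have $\theta_B\le m+z$, and their $\theta_H$ comes arbitrarily close to $\Theta$. This proves sharpness. The choices $m=b_2=0$ and $m=b_1=0$ give the Newton method and the modified Newton method, respectively. Q.E.D.

For $X=\mathbb R^N$, a suitable Hilbert norm can be constructed without knowing a good Banach norm. Regard $B_i$ as an $N\times N^2$ matrix, so that $B_i(u,v)=B_i(u\otimes v)$. Choose positive $m',b_1',b_2'$ with $m'+\sqrt{2(b_1'+b_2')}=1$, and define

$$\Phi(Q)=ss^T+\frac{EQE^T}{m'^2}+\sum_{i=1}^2\frac{B_i(Q\otimes Q)B_i^T}{b_i'^2}.$$

If one of $E,B_1,B_2$ vanishes, its term may be omitted, both here and in (4.2), and its constant set to zero, provided that $b_1'+b_2'>0$. Matrix equations of this form are used in model reduction, for tree automata [11] and for quadratic control systems [3]. We write $\preceq$ for the positive semidefinite order.

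**Corollary 4.1.2.** *Consider a quadratic problem in $\mathbb R^N$.*

*(i) Suppose that $Q$ is positive definite and $\Phi(Q)\preceq Q$. Then Theorem 2.1 applies in the norm $|u|=(u^TQ^{-1}u)^{1/2}$, with $\eta\le1$ and*

$$(K,L,M,\ell,m)=(b_1'+b_2',\,b_1',\,b_2',\,0,\,m').$$

*The $\nu$-th component of $x^*-x_n$ has modulus at most $\sqrt{Q_{\nu\nu}}\,(t^*-t_n)$.*

*(ii) Suppose that $G<1$ for the constants of some norm. Then, for every sufficiently small $\varepsilon>0$, the iteration*

$$Q_0=0,\qquad Q_{j+1}=\Phi(Q_j)+\varepsilon I$$

*converges to a matrix as in (i). Such $m',b_1',b_2'$ exist whenever $\theta_B<(1+2\sqrt r)^{-1/2}$.*

**Proof.** (i) The inequality $|u|\le1$ is equivalent to $uu^T\preceq Q$. Thus $|s|\le1$. If $|u|,|v|\le1$, then $uu^T\otimes vv^T\preceq Q\otimes Q$, and hence

$$(Eu)(Eu)^T\preceq m'^2Q,\qquad B_i(u,v)B_i(u,v)^T\preceq b_i'^2Q.$$

Therefore $|E|\le m'$ and $|B_i|\le b_i'$. The componentwise bound follows from $|u_\nu|\le\sqrt{Q_{\nu\nu}}\,|u|$.

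(ii) Scale the norm so that $\|s\|=1$. Choose $t$ with $\psi(t)<t$, and let $\varepsilon\sum_\nu\|e_\nu\|^2\le t-\psi(t)$. Suppose that $Q_j$ is a finite sum $\sum u_pu_p^T$ with $\sum\|u_p\|^2\le t$. Then $Q_{j+1}$ is the corresponding sum over the vectors

$$s,\qquad Eu_p/m',\qquad B_i(u_p,u_{p'})/b_i',\qquad\sqrt\varepsilon\,e_\nu.$$

Their squared norms add up to at most $\psi(t)+\varepsilon\sum_\nu\|e_\nu\|^2\le t$. Hence $\{Q_j\}$ is bounded. It is increasing because $\Phi$ preserves order on positive semidefinite matrices. Its limit satisfies $Q=\Phi(Q)+\varepsilon I$. The last assertion follows from (4.3) and (4.7). Q.E.D.

For the Newton method, with $B=F'(x_0)^{-1}F''$, the iteration reads

$$Q_{j+1}=ss^T+4B(Q_j\otimes Q_j)B^T+\varepsilon I .$$

It converges for small $\varepsilon$ whenever $K\eta<1/4$ in any norm at all. The solvability of $\Phi(Q)\preceq Q$ is invariant under linear changes of coordinates in both $X$ and $Y$. This test does not contain the Kantorovich theorem [10] in a given norm, since for $N=1$ it requires $K\eta\le1/4$.

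## 5. Equations Which Are Not Quadratic

First let $F$ be analytic near $x_0$, and let $A_0=F'(x_0)$. Smale's test [17] for the Newton method uses the number

$$\alpha=\|s\|\sup_{k\ge2}\|C_k\|^{1/(k-1)},\qquad C_k=F'(x_0)^{-1}F^{(k)}(x_0)/k! .$$

Let $\alpha_B$ and $\alpha_H$ be its infima over all equivalent norms and over equivalent Hilbert norms.

**Theorem 5.1.** *For an analytic equation on a Hilbert space, $\alpha_H\le(1+\sqrt2)\,\alpha_B$. The constant is best possible, already among finite polynomial systems.*

**Proof.** We may assume that $\|s\|=1$ and $\alpha>0$. Apply §3 to the maps $C_k$, with bounds $\alpha^{k-1}$ and targets $\alpha'^{\,k-1}$. Put $a=\alpha/\alpha'$ and $y=a^2t$. Then $\psi(t)=\infty$ for $y\ge1$, and

$$a^2(t-\psi(t))=y-\frac{y^2}{1-y}-a^2\qquad(0<y<1).$$

The maximum of the right side is $(\sqrt2-1)^2-a^2$. Thus Theorem 3.1 (ii) applies whenever $\alpha'>(1+\sqrt2)\alpha$.

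If $\alpha'<(1+\sqrt2)\alpha$, then $\psi(t)>t$ for all $t>0$. Theorem 3.2 (ii) then gives a polynomial system $F(x)=x-s+\sum_kC_k(x,\dots,x)$, with $x_0=0$, for which $\alpha_B\le\alpha$ and $\alpha_H\ge\alpha'$. Q.E.D.

When only (2.1)–(2.3) are assumed, the dimension must enter. Part (i) of the next theorem uses the same argument as the linear estimate of [1], and is included for comparison.

**Theorem 5.2.** *Let $X=\mathbb R^N$, $N\ge2$, and assume (2.1)–(2.3).*

*(i) We have $\theta_H\le\sqrt N\,\theta_B$. This is best possible when $A$ is not required to be continuous.*

*(ii) If $A$ or $A-F'$ is constant, then $\theta_H\le\sqrt{1+2\sqrt N}\;\theta_B$. If also $A_0=F'(x_0)$, then $\theta_H\le\sqrt{2\sqrt N}\;\theta_B$.*

*(iii) Neither constant in (ii) can be replaced by a number less than $\sqrt{2\sqrt{N-1}}$, even for the Newton method with $F\in C^\infty$.*

**Proof.** By John's theorem [9], for any norm on $\mathbb R^N$ there is a Hilbert norm with $\|u\|\le|u|_0\le\sqrt N\|u\|$. We also use the following consequence of the parallelogram law. In any Hilbert norm, given vectors $w_1,\dots,w_p$, some choice of signs satisfies

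$$\Big|\sum_j\pm w_j\Big|^2\ge\sum_j|w_j|^2. \tag{5.1}$$

(i) In the norm $|\cdot|_0$, each of $K,L,M,\ell,m,\eta$ need be increased by at most the factor $\sqrt N$. This proves the inequality.

For sharpness, take $x_0=0$, $F(x)=x-s$ and $A(x)=I+\frac14C(x)$. Let $C(s/n)$, $n\ge2$, run periodically through the matrices $ve_j^T$ with $v\in\{-1,1\}^N$ and $1\le j\le N$, and let $C=0$ elsewhere. The maximum norm gives $\theta_B\le1/2$. In a Hilbert norm, choose $j$ with $|e_j|$ least. By (5.1), some $v$ has $|v|\ge\sqrt N|e_j|$, so $|ve_j^T|\ge\sqrt N$. Letting $n\to\infty$ in (2.2) and (2.3) gives $\ell,m\ge\sqrt N/4$. Hence $\theta_H\ge\sqrt N/2$.

(ii) Here one may take $\ell=0$, $m=\|E\|$, and $(L,M)=(0,K)$ or $(K,0)$. These choices minimize $\theta$ for given $K$, and give $\theta=m+\sqrt{2K\eta}$. Let $\eta=1$. Choose $m',K'>0$ such that

$$(m/m')^2+2a<1,\qquad a=\sqrt N K/K'.$$

For square summable sequences $\xi_j\in\mathbb R$ and $w_j\in(\mathbb R^N,|\cdot|_0)$, put

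$$J(\xi,w)=\sum_{j\ge0}(E/m')^j(\xi_js+w_j).$$

Then $\|J\|^2\le2/(1-(m/m')^2)\le1/a$. The quotient norm satisfies

$$|s|\le1,\qquad |u|\le\sqrt N\|u\|,\qquad \|u\|^2\le|u|^2/a.$$

Shifting the sequences shows that $|E|\le m'$. Moreover,

$$|A_0^{-1}(F'(x)-F'(y))v|\le\sqrt NK\|x-y\|\,\|v\|\le K'|x-y|\,|v|.$$

Optimizing $m'$ and $K'$ as in (4.3), we get $\theta_H\le\Theta(m,\sqrt NK,0)$. Both assertions follow from (4.7) with $N$ in place of $r$.

(iii) Number the coordinates from $0$ to $N-1$. Take $s=e_0$ and $\|u\|=|u_0|+\max_{j\ge1}|u_j|$. Let $\mathcal B$ be the finite set of bilinear maps $B(u,w)=\lambda(u)\lambda(w)v$, where

$$\lambda(u)=u_0\pm u_j\quad(j\ge1),\qquad v\in\{0\}\times\{-1,1\}^{N-1}.$$

Each of them has norm 1.

Consider a Hilbert norm with $|e_0|=1$, and let $p=|e_j|$ be the least of $|e_1|,\dots,|e_{N-1}|$. By (5.1), some $v$ has $|v|\ge p\sqrt{N-1}$. By (5.1) in the dual norm, one of the functionals $\lambda(u)=u_0\pm u_j$ has $|\lambda|^2\ge1+p^{-2}$. The corresponding map satisfies

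$$|B|=|\lambda|^2|v|\ge(p+p^{-1})\sqrt{N-1}\ge2\sqrt{N-1}. \tag{5.2}$$

It remains to realize all members of $\mathcal B$ as values of one second derivative. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For $\rho>0$ and $\Lambda\ge1$, put

$$g_B(x)=\tfrac12\,\chi\big(\Lambda^{-1}\log(\|x\|_2/\rho)\big)B(x,x),\qquad g_B(0)=0.$$

This map is smooth, vanishes for $\|x\|_2\ge\rho$, and has $g_B''(0)=B$. The first and second derivatives of the cutoff factor are $O(\Lambda^{-1}\|x\|^{-1})$ and $O(\Lambda^{-1}\|x\|^{-2})$, uniformly in $\rho$. Hence $\|g_B''\|\le1+O(\Lambda^{-1})$.

Choose distinct points $z_B$ on the open segment from $x_0=0$ to $s$, and put

$$F(x)=x-s+\sum_{B\in\mathcal B}g_B(x-z_B).$$

Take $\rho$ so small that the supports of the summands are disjoint and avoid $0$. Then $F'(0)=I$, and $K\eta\le1+O(\Lambda^{-1})$ in the original norm. By (5.2), $K\eta\ge2\sqrt{N-1}$ in every Hilbert norm. Letting $\Lambda\to\infty$ completes the proof. Q.E.D.

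The last example persists when $D_0$ is reduced, since every convex set containing $x_0$ and $x_1$ contains the points $z_B$. Parts (ii) and (iii) determine the worst ratio asymptotically as $(4N)^{1/4}$. We have not determined its exact value for fixed $N$.
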